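\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,paralist,tabularx,fullpage}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\PP}{\textnormal{\textsf{P}}}
\newcommand{\XP}{\textnormal{\textsf{XP}}}
\newcommand{\RTGW}{\textnormal{\textsc{RTGW}}}
\DeclareMathOperator{\dtgw}{dtgw}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\simi}{sim}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\title{Comparing Almost Identical Temporal Graphs:\\ A Sharp Hardness Threshold for Time Warping}
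\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximity measure for temporal graphs should tolerate renamed vertices, small clock errors, and a little noise. We show that, unless $\PP=\NP$, no polynomial-time computable measure does so on all inputs while telling unrelated graphs apart. For every $\eps>0$, it is \NP-hard to distinguish two temporal graphs that become identical after renaming vertices and deleting an $\eps$-fraction of the layers from two in which no renaming and no time warping matches more than an $\eps$-fraction of the vertex activity. This holds even if every layer has one edge.

For bounded clock errors and layers of arbitrary size we find the exact threshold. Suppose that a constant fraction $\alpha<1$ of the time-edges can be matched by moving no layer more than a constant number $w\ge1$ of steps. Then the best constant clock offset matches a fraction $\alpha/(2w+1)$ of the activity, and guaranteeing any larger constant fraction is \NP-hard.

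We also give a randomized additive approximation scheme for the dynamic temporal graph warping distance of Froese, Jain, Niedermeier, and Renken with bounded costs. Under the randomized Exponential Time Hypothesis, and for small fixed error, the exponent of its running time is optimal up to polylogarithmic factors. Finally, we confirm their conjecture that the distance is \NP-hard to compute even for shortest warping paths.
\end{abstract}

\section{Introduction}

Two recordings of the same dynamic network rarely agree literally. Vertices carry different names, clocks drift, and some contacts are missed. To see through such differences, Froese, Jain, Niedermeier, and Renken~\cite{FJNR} introduced the \emph{dynamic temporal graph warping} (dtgw) distance. It renames the vertices once, aligns the layers by dynamic time warping~\cite{SC}, and adds up the differences between vertex signatures such as degrees. They proved that this distance is \NP-hard to compute. They also showed that it can be computed in polynomial time for any fixed alignment, and that distance zero can be recognized in polynomial time for equal numbers of vertices. Thus, noise alone is harmless, and so is time warping alone.

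These results leave room for two hopes. First, applications such as clustering noisy copies or de-anonymizing a network mainly ask whether two temporal graphs are almost identical or unrelated. The known hardness proof does not address this, since its yes- and no-instances have almost the same distance relative to their size. Second, the hardness could be an artifact of the particular definition, and another measure might avoid it.

We show that both hopes fail in the worst case, and we determine how much can be achieved instead.

\paragraph*{Related Work.}
Apart from~\cite{FJNR}, the closest work concerns static graphs. O'Donnell, Wright, Wu, and Zhou~\cite{OWWZ} showed, under Feige's hypothesis on random 3XOR, that $(1-\eps)$-isomorphic graphs cannot be efficiently distinguished from graphs that are not $(1-\eps_0)$-isomorphic, for a small absolute constant~$\eps_0$. Arvind, K\"obler, Kuhnert, and Vasudev~\cite{AKKV} proved hardness of approximation for colored graphs. Our way of encoding linear equations by symmetries goes back to Cai, F\"urer, and Immerman~\cite{CFI}, and our use of randomness to destroy unwanted symmetries is in the spirit of~\cite{OWWZ}. The static reductions do not carry over directly, because their symmetries swap objects and a time warping cannot swap layers.

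Arora, Frieze, and Kaplan~\cite{AFK} gave a quasi-polynomial additive approximation scheme for dense graph matching, recently refined by Dahan, Grohe, Neuen, and Novotn\'y~\cite{DGNN}. Our scheme uses their principle of guessing the solution on a small sample. Our running time lower bound uses a variant of the birthday repetition of Aaronson, Impagliazzo, and Moshkovitz~\cite{AIM}. Temporal graphs with one edge per layer are related to strings over a renamable alphabet. Keller, Kopelowitz, and Lewenstein~\cite{KKL} proved that finding a longest common subsequence of two such strings is \NP-hard.

\paragraph*{Our Contributions.}
Our main result is a sharp threshold (Theorems~\ref{thm:threshold} and~\ref{thm:offset}). Fix $w\ge1$ and $0<\beta<\alpha<1$. We want to distinguish pairs in which a fraction~$\alpha$ of the time-edges can be matched exactly, with clock error at most~$w$, from pairs in which no warping matches more than a fraction~$\beta$ of the vertex activity. This problem is
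\[
\text{polynomial-time solvable if }\ \beta<\frac{\alpha}{2w+1}
\qquad\text{and}\qquad
\text{\NP-hard if }\ \beta>\frac{\alpha}{2w+1}.
\]
The algorithm does not warp at all: it tries the $2w+1$ constant offsets. Hence, even if two temporal graphs agree on $99.9\%$ of their time-edges and no layer is off by more than one step, it is \NP-hard to match a third of their activity.

Without a constant bound on the clock error, the gap becomes $1-\eps$ versus~$\eps$, even with one edge per layer (Theorem~\ref{thm:stream}). Unless $\PP=\NP$, this rules out every polynomial-time distance, kernel, or embedding that separates almost identical from unrelated pairs (Corollary~\ref{cor:nomeasure}). It gives the same gap for strings (Corollary~\ref{cor:strings}). It also proves the conjecture from~\cite{FJNR} on shortest warping paths, and so answers the open question posed there (Corollary~\ref{cor:shortest}).

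On the positive side, the alternating heuristic of~\cite{FJNR} becomes an approximation scheme for bounded costs when it is started from a suitable list of vertex mappings (Theorem~\ref{thm:scheme}). Consider bounded-degree temporal graphs with $n$ vertices, lifetime~$T$, and $m=\delta nT$ time-edges each. For degree signatures, clock error~$w$, and fixed $\eps>0$, additive error $\eps m$ takes time
\[
2^{\bigO(\tau)}(nT)^{\bigO(1)},\qquad\text{where }\ \tau\coloneqq\delta^{-1}\cdot\log n\cdot\log(w+2).
\]
This is polynomial if $\delta$ and~$w$ are constant. Under the randomized Exponential Time Hypothesis, and for small~$\eps$, the exponent~$\tau$ is optimal up to a factor $(\log\tau)^{\bigO(1)}$ (Theorem~\ref{thm:eth}).

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation and states the results that we use. Section~\ref{sec:def} defines the robust comparison problem. Section~\ref{sec:hard} contains the lower bounds and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:concl} lists open questions.

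\section{Preliminaries}\label{sec:prelim}

We write $[T]\coloneqq\{1,\dots,T\}$, and $\Z_Q$ for the integers modulo~$Q$.

\paragraph*{Temporal Graphs.}
A \emph{temporal graph} $\Gg=(V,E_1,\dots,E_T)$ has \emph{lifetime}~$T$ and \emph{layers} $G_i=(V,E_i)$. A \emph{time-edge} is a pair $(e,i)$ with $e\in E_i$. A vertex is \emph{active} in a layer if it is not isolated there. The \emph{underlying graph} is the union of all layers.

\paragraph*{Dynamic Temporal Graph Warping.}
Let $\Hh=(W,F_1,\dots,F_U)$ be a second temporal graph with $|V|=|W|$. A \emph{warping path}~$p$ leads from $(1,1)$ to $(T,U)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. Let $c_{ij}(u,v)$ be the distance between the signatures of~$u$ in~$G_i$ and of~$v$ in~$H_j$. Following~\cite{FJNR},
\[
\dtgw(\Gg,\Hh)\coloneqq\min_{\pi}\min_{p}\sum_{(i,j)\in p}C(G_i,H_j,\pi),
\qquad
C(G_i,H_j,\pi)\coloneqq\sum_{u\in V}c_{ij}(u,\pi(u)),
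\]
where $\pi$ ranges over all bijections $V\to W$. (If $|V|\ne|W|$, one adds dummy vertices whose costs are the deletion costs.) We write $\dtgw_w$ for the minimum over paths in the \emph{band} $|i-j|\le w$. Except in Theorem~\ref{thm:scheme}, the signatures are degrees, that is, $c_{ij}(u,v)=|\deg_{G_i}(u)-\deg_{H_j}(v)|$.

\paragraph*{Linear Equations.}
A \emph{system} over $\Z_Q$ consists of $N$ equations $\pm z_1\pm z_2\pm z_3=c$, each in three distinct variables. H\aa stad~\cite{Has} proved that, for all $Q\ge2$ and $\eta>0$, it is \NP-hard to distinguish systems in which a fraction $1-\eta$ of the equations can be satisfied from systems in which at most a fraction $1/Q+\eta$ can be satisfied. For $Q=2$, the reduction from \textsc{3-SAT} can be made to turn a formula of size~$\nu$ into $N\le\nu(\log\nu)^{C_0}$ equations, where $C_0$ depends only on~$\eta$~\cite[Theorem~1.2 and Corollary~1.4]{BMV}. The \emph{randomized Exponential Time Hypothesis} (rETH) implies that no randomized algorithm solves \textsc{3-SAT} in time $2^{o(\nu)}$~\cite{IPZ}.

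\paragraph*{Linear Games.}
A \emph{linear game}~$\Gamma$ over~$\Z_Q$ consists of a simple bipartite graph $(X,Y,E)$, whose vertices are called \emph{questions}, and of $P_e\in\Z_Q^{\ell\times r}$, $P'_e\in\Z_Q^{\ell\times r'}$, and $c_e\in\Z_Q^\ell$ for every $e\in E$. A \emph{strategy} gives answers $a\colon X\to\Z_Q^r$ and $b\colon Y\to\Z_Q^{r'}$. It \emph{satisfies} $e=(x,y)$ if
\[
P_e\,a(x)+P'_e\,b(y)=c_e .
\]
The \emph{value} $\val(\Gamma)$ is the largest fraction of edges that a strategy satisfies. For a divisor $Q'$ of~$Q$, let $\val_{Q'}(\Gamma)$ be the value after reducing all constraints modulo~$Q'$. The game is \emph{regular of degree}~$g$ if every $x\in X$ has degree~$g$. A class of games is \emph{bounded} if $Q$, $r$, $r'$, $\ell$, and all degrees are bounded by a constant.

In the \emph{repetition}~$\Gamma^t$, questions, edges, and answers are $t$-tuples, and all $t$ constraints must hold. This is again a linear game, and $1-\val(\Gamma^t)\le t(1-\val(\Gamma))$. Raz~\cite{Raz} proved that $\val(\Gamma)\le1-c_0$ implies $\val(\Gamma^t)\le(1-c)^t$ for all $t\ge1$, where $c>0$ depends only on~$c_0>0$ and the number of possible answers.

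\section{Robust Temporal Graph Warping (RTGW)}\label{sec:def}

A \emph{pair} consists of two temporal graphs $\Gg$ and~$\Hh$ with the same number~$n$ of vertices, the same lifetime~$T$, and the same number $m\ge1$ of time-edges. Its \emph{density} is $\delta\coloneqq m/(nT)$. It is \emph{uniform} if all layers have the same number $k=m/T$ of edges. To obtain results that do not depend on a particular measure, we use a demanding notion of being close and a generous notion of being similar.

\paragraph*{Closeness.}
A pair is \emph{$(\alpha,w)$-close} if there are a bijection $\pi\colon V\to W$, a set $J\subseteq[T]$, and a strictly increasing map $\varphi\colon J\to[T]$ with $|\varphi(i)-i|\le w$ such that at least $\alpha m$ time-edges $(e,i)$ of~$\Gg$ satisfy $i\in J$ and $\pi(e)\in F_{\varphi(i)}$. It is \emph{$\alpha$-close} if it is $(\alpha,T)$-close. With one edge per layer, being $(1-\eps)$-close means that the two graphs become identical after renaming vertices and deleting at most $\eps T$ layers from each.

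\paragraph*{Similarity.}
For a bijection~$\pi$ and a map $\varphi\colon[T]\to[T]$, the \emph{agreement} is
\[
\agr(\pi,\varphi)\coloneqq\sum_{i\in[T]}\sum_{v\in V}\min\bigl\{\deg_{G_i}(v),\ \deg_{H_{\varphi(i)}}(\pi(v))\bigr\}\le 2m .
\]
We call $\agr(\pi,\varphi)/(2m)$ the fraction of \emph{activity} that is matched. The \emph{similarity} $\simi(\Gg,\Hh)$ is its maximum over all~$\pi$ and all non-decreasing~$\varphi$. So layers of~$\Hh$ may be skipped or reused for free, and a vertex gets credit for being active regardless of its partner.

\begin{observation}\label{obs:basic}
\begin{compactenum}[i)]
\item Every $\alpha$-close pair has $\simi\ge\alpha$.
\item Every uniform pair has $4m(1-\simi)\le\dtgw\le4m$.
\item Every uniform $(\alpha,w)$-close pair has $\dtgw_w\le12(1-\alpha)m$.
\end{compactenum}
\end{observation}

\begin{proof}
$i)$ Extend~$\varphi$ to a non-decreasing map on~$[T]$. Every matched time-edge contributes two to the agreement.

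$ii)$ From $|a-b|=a+b-2\min\{a,b\}$ we get, for every map~$\varphi$,
\begin{equation}\label{eq:cost}
\sum_{i\in[T]}C(G_i,H_{\varphi(i)},\pi)=4m-2\agr(\pi,\varphi).
\end{equation}
The identity map gives the upper bound. For the lower bound, note that every warping path contains the graph of a non-decreasing map.

$iii)$ A pair of layers with $\kappa$ matched edges costs at most $4(k-\kappa)$. So the pairs $(i,\varphi(i))$ cost at most $4(1-\alpha)m$ in total. There are at least $\alpha T$ of them. Complete them to a warping path by joining consecutive pairs, and the two corners, by shortest paths. This stays in the band and adds at most $2(1-\alpha)T$ pairs, each of cost at most~$4k$.
\end{proof}

For constants $w\ge1$ and $0<\beta<\alpha<1$, we study the following promise problem.

\begin{center}
\begin{minipage}{0.95\textwidth}
\textsc{Robust Temporal Graph Warping} ($\RTGW(w,\alpha,\beta)$)\\[2pt]
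\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & A pair $(\Gg,\Hh)$ that is $(\alpha,w)$-close or has $\simi(\Gg,\Hh)\le\beta$.\\
\textbf{Question:} & Is the pair $(\alpha,w)$-close?
\end{tabularx}
\end{minipage}
\end{center}

\section{Computational Hardness}\label{sec:hard}

We prove the following two theorems by deterministic reductions.

\begin{theorem}\label{thm:threshold}
Let $w\ge1$ be an integer and let $0<\alpha/(2w+1)<\beta<\alpha<1$. Then $\RTGW(w,\alpha,\beta)$ is \NP-hard, even for uniform pairs whose underlying graphs are matchings.
\end{theorem}

\begin{theorem}\label{thm:stream}
For every $\eps\in(0,1/2)$, it is \NP-hard to distinguish $(1-\eps)$-close pairs from pairs with $\simi\le\eps$. This holds even if every layer has exactly one edge, the underlying graphs are matchings, and the close pairs are $(1-\eps,\bigO(\sqrt{\log n}))$-close.
\end{theorem}

The idea is to let a time warping and a vertex mapping play a linear game. The warping gives the answers on~$X$ and the vertex mapping gives those on~$Y$. The usual encoding of an answer is a translation of~$\Z_Q^r$, but a nonzero translation of a finite group preserves no linear order. We therefore unroll $\Z_Q^r$ into a large box in~$\Z^r$. A small translation of the box loses only its boundary and preserves the lexicographic order. For $r=1$ and $Q=2w+1$, the possible answers are exactly the offsets $-w,\dots,w$. Random tables then ensure that nothing other than playing the game produces noticeable agreement.

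\subsection{Games with One-Symbol Answers}\label{sec:games}

We first need games with $r=1$ in which random guessing is essentially optimal. The tools in this subsection are standard.

Call a system over~$\Z_Q$ \emph{$\eta$-good} if some assignment violates at most $\eta N$ equations. Call it \emph{bad} if, for every prime divisor~$Q'$ of~$Q$, every assignment modulo~$Q'$ violates at least $N/3$ equations modulo~$Q'$. For $\eta\le1/(3Q)$, H\aa stad's no-instances are bad. Indeed, suppose that an assignment satisfies a fraction~$\mu$ of the equations modulo~$Q'$. A uniformly random lift to~$\Z_Q$ satisfies a fraction at least $\mu Q'/Q$ in expectation. Hence, $\mu\le(1+\eta Q)/Q'\le2/3$.

\begin{lemma}\label{lem:base}
There is an absolute constant $d\ge3$ such that a system with $N$ equations can be turned in polynomial time into a linear game~$\Gamma_0$ with the following properties.
\begin{compactenum}[i)]
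\item It is regular of degree~$d$, we have $|X|=3N$, and every $y\in Y$ has degree one, two, or three.
\item Every constraint has the form $a(x)=L_e(b(y))$ for an affine map $L_e\colon\Z_Q^2\to\Z_Q$.
\item If the system is $\eta$-good, then some strategy violates at most $\eta N$ edges.
\item If the system is bad, then modulo each prime divisor of~$Q$ every strategy violates at least $N/3$ edges.
\end{compactenum}
\end{lemma}

\begin{proof}
We use the expander replacement of Papadimitriou and Yannakakis~\cite{PY}. Give every occurrence of a variable its own copy. Connect the copies of a variable by equalities along a bounded-degree multigraph in which every set~$S$ of at most half the vertices has at least $2|S|$ outgoing edges. Modulo any divisor of~$Q$, resetting all copies to their most frequent value does not increase the number of violated equations. So the minimum number of violated equations is unchanged. Add vacuous one-variable equations until every variable occurs exactly $d$ times.

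Let $X$ be the variables, $Y$ the equations, and $E$ the incidences. The satisfying assignments of an equation~$y$ are the image of~$\Z_Q^2$ under an affine map. We read $b(y)$ as such an assignment and require that it give~$x$ the value~$a(x)$. If $a$ violates an equation, then at least one of its edges is violated, and $b$ can be chosen to violate only one. This gives $iii)$ and $iv)$.
\end{proof}

\begin{lemma}\label{lem:onesymbol}
For all $Q\ge2$ and $\eps>0$, there is a bounded class of regular linear games over~$\Z_Q$ with $r=1$ for which it is \NP-hard to distinguish $\val\ge1-\eps$ from $\val\le1/Q+\eps$.
\end{lemma}

\begin{proof}
Let $\Gamma\coloneqq\Gamma_0^t$, with graph $(X,Y,E)$ and constraints $a(x)=L_e(b(y))\in\Z_Q^t$. If the system is bad, then $\val_{Q'}(\Gamma_0)\le1-1/(9d)$ for every prime $Q'\mid Q$. By Raz's theorem, we can choose~$t$, independently of~$\eta$, such that $\val_{Q'}(\Gamma)\le\eps^2$ for all these primes. Then choose $\eta\le\min\{\eps/t,1/(3Q)\}$.

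We now ask for one symbol of the Hadamard encoding of~$a(x)$. The new game has questions $X\times\Z_Q^t$ and~$Y$. For every $e=(x,y)\in E$ and $\lambda\in\Z_Q^t$, it has an edge between $(x,\lambda)$ and~$y$ with constraint $a'(x,\lambda)=\langle\lambda,L_e(b(y))\rangle$. These games are regular and bounded. If the system is $\eta$-good, then $a'(x,\lambda)\coloneqq\langle\lambda,a(x)\rangle$ shows that the value is at least $1-\eps$.

Suppose that the system is bad, and fix a strategy $(a',b)$. Let $\omega\coloneqq\exp(2\pi\mathrm{i}/Q)$, let $z_e\coloneqq L_e(b(y))$, and let
\[
f_{x,j}(z)\coloneqq\Ex_\lambda\,\omega^{\,j\,a'(x,\lambda)-\langle\lambda,z\rangle}\qquad(z\in\Z_Q^t).
\]
The fraction of satisfied edges equals
\[
\frac1Q+\frac1Q\sum_{j=1}^{Q-1}\Ex_{e=(x,y)}\,f_{x,j}(jz_e).
\]
Fix~$j$ and a prime~$Q'$ dividing $Q/\gcd(j,Q)$. Then $jz$ determines $z$ modulo~$Q'$. By Parseval's identity, $\sum_z|f_{x,j}(z)|^2=1$. For each~$x$, draw~$\tilde z$ with probability $|f_{x,j}(\tilde z)|^2$, and answer $z\bmod Q'$ for some~$z$ with $jz=\tilde z$ (or arbitrarily if there is none). Together with $b\bmod Q'$, this satisfies~$e$ modulo~$Q'$ with probability at least $|f_{x,j}(jz_e)|^2$. Hence, $\Ex_e|f_{x,j}(jz_e)|^2\le\eps^2$. By the Cauchy--Schwarz inequality, the fraction of satisfied edges is at most $1/Q+\eps$.
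\end{proof}

\subsection{From Games to Temporal Graphs}

The next lemma is the core of the paper. It produces a pair whose closeness and similarity both equal the value of a given game, up to an arbitrarily small error.

\begin{lemma}\label{lem:main}
Fix integers $Q,q\ge2$ and $\ell\ge1$. Let $\Gamma$ be a linear game over~$\Z_Q$ that is regular of degree~$g$, and let $M\coloneqq qQ(r+r')$. One can construct a uniform pair $(\Gg,\Hh)$, whose underlying graphs are matchings, with
\[
n=2q|Y|DM^{r'},\qquad T=|X|DM^{r},\qquad k=gDM^{r'}
\]
and the following properties.
\begin{compactenum}[i)]
\item The pair is $(\val(\Gamma)-1/q,\,w)$-close, where $w=\lfloor Q/2\rfloor$ if $r=1$ and $w=M^r$ in general. The construction also provides a linear order on the edges, and the matched time-edges of each layer keep their relative order.
\item For every bijection~$\pi$ and every map $\varphi\colon[T]\to[T]$, monotone or not,
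\[\agr(\pi,\varphi)\le(\val(\Gamma)+2/q)\cdot2m.\]
\end{compactenum}
The construction takes time polynomial in~$nT$ and the size of~$\Gamma$. In general it is randomized, $D=\bigO(\log(|X||Y|M^{r+r'}))$, and $ii)$ holds with probability at least $0.99$. For a bounded class of games it is deterministic and $D=\bigO(\sqrt{\log(|E|+1)})$.
\end{lemma}

\begin{proof}
We build two binary matrices $A$ and~$B$. Their columns and rows are the tuples
\[
(x,\xi,s)\in X\times[D]\times[M]^r
\qquad\text{and}\qquad
(y,\zeta,s',\chi)\in Y\times[D]\times[M]^{r'}\times[q],
\]
ordered lexicographically. We call $x$ and~$y$ the questions of the column and of the row.

Let $R$ be a table with a \emph{cell} $R(e,\xi,\zeta,z)\in[q]$ for all $e\in E$, $\xi,\zeta\in[D]$, and $z\in\Z_Q^\ell$. Consider a row $u=(y,\zeta,s',\chi)$ and a column $i=(x,\xi,s)$. If $e=(x,y)$ is not an edge of~$\Gamma$, then $A(u,i)=B(u,i)=0$. Otherwise, each of the two entries \emph{reads} one cell:
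\begin{align*}
A(u,i)=1&\iff R(e,\xi,\zeta,\;P_es+P'_es')=\chi,\\
B(u,i)=1&\iff R(e,\xi,\zeta,\;P_es+P'_es'-c_e)=\chi,
\end{align*}
where $s$ and~$s'$ are reduced modulo~$Q$. For every $(e,\xi,\zeta,s,s')$, exactly one value of~$\chi$ gives a one. So each column contains $k$ ones, and each matrix contains $m=|E|D^2M^{r+r'}$ ones. Let $\Omega$ be the set of the $qm$ positions $(u,i)$ whose questions are adjacent.

For every row we create two vertices and an edge between them. In~$\Gg$, this edge belongs to layer~$i$ if and only if $A$ has a one in this row and column~$i$. The graph~$\Hh$ is obtained from~$B$ in the same way. Edges are ordered like their rows.

\medskip
\emph{Proof of $i)$.}
This part holds for every table~$R$. Take an optimal strategy $(a,b)$ and represent its entries by integers of absolute value at most $\lfloor Q/2\rfloor$. Consider the partial maps
\[
(x,\xi,s)\mapsto(x,\xi,s+a(x)),\qquad
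(y,\zeta,s',\chi)\mapsto(y,\zeta,s'+b(y),\chi),
\]
defined whenever the image lies in the box. Both are injective and preserve the lexicographic order. A column moves by less than $M^r$ positions, and by at most $\lfloor Q/2\rfloor$ positions if $r=1$.

Let $e=(x,y)$ be satisfied. Then
\[P_e(s+a(x))+P'_e(s'+b(y))-c_e=P_es+P'_es',\]
so an entry of~$A$ and its image in~$B$ read the same cell and are equal. Both maps are defined for a fraction at least $1-(r+r')Q/M=1-1/q$ of the pairs $(s,s')$. Hence, at least $(\val(\Gamma)-1/q)m$ ones are mapped to ones. Any extension of the row map to a permutation yields the required vertex bijection.

\medskip
\emph{Selections.}
A \emph{selection} consists of an edge $e=(x,y)$, sets $S,S'\subseteq[D]$, and
\begin{compactitem}
\item for each $\xi\in S$, a column $i_\xi$ of the form $(x,\xi,\cdot)$ and an arbitrary column~$j_\xi$;
\item for each $\zeta\in S'$, a row $u_\zeta$ of the form $(y,\zeta,\cdot,\cdot)$ and an arbitrary row~$v_\zeta$.
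\end{compactitem}
For $(\xi,\zeta)\in S\times S'$, let $A_{\xi\zeta}\coloneqq A(u_\zeta,i_\xi)$ and $B_{\xi\zeta}\coloneqq B(v_\zeta,j_\xi)$. We call $(\xi,\zeta)$ \emph{tied} if these two entries read the same cell. This does not depend on the contents of~$R$. Let $W_{\xi\zeta}\coloneqq1$ if $(\xi,\zeta)$ is tied, and $W_{\xi\zeta}\coloneqq B_{\xi\zeta}$ otherwise. The \emph{excess} of the selection is
\[
\sum_{(\xi,\zeta)\in S\times S'}(A_{\xi\zeta}-1/q)\,W_{\xi\zeta}.
\]
Let $\gamma\coloneqq1/q^2$. The table~$R$ is \emph{balanced} if every selection has excess at most $\gamma D^2$.

\medskip
\emph{Balanced tables satisfy $ii)$.}
Let $\rho$ be a permutation of the rows and $\varphi$ any map on the columns. We claim that
\begin{equation}\label{eq:overlap}
\sum_{(u,i)\in\Omega}A(u,i)\,B(\rho(u),\varphi(i))\le(\val(\Gamma)+2/q)\,m .
\end{equation}
Call $(u,i)\in\Omega$ tied if $A(u,i)$ and $B(\rho(u),\varphi(i))$ read the same cell, and define $W(u,i)$ as above. The left side of~\eqref{eq:overlap} is at most $\sum_\Omega AW$.

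Form a random selection with $S=S'=[D]$ by choosing $e$, all~$i_\xi$, and all~$u_\zeta$ uniformly, and by setting $j_\xi\coloneqq\varphi(i_\xi)$ and $v_\zeta\coloneqq\rho(u_\zeta)$. For uniformly random $(\xi,\zeta)$, the position $(u_\zeta,i_\xi)$ is uniform in~$\Omega$. Averaging the bound on the excess therefore gives
\begin{equation}\label{eq:avg}
\sum_\Omega AW\le\frac1q\sum_\Omega W+\gamma qm .
\end{equation}
Every column of~$B$ has $k$ ones and $\rho$ is a permutation. So the untied positions contribute at most $kT=m$ to $\sum_\Omega W$.

To count the tied positions, we decode a strategy. For each~$x$, choose a uniformly random column $(x,\xi,s)$, let $\tilde s$ be the box coordinate of its image under~$\varphi$, and answer $a(x)\coloneqq\tilde s-s$. Likewise, for each~$y$, choose a uniformly random row with question~$y$ and answer $b(y)\coloneqq\tilde s'-s'$, using~$\rho$. Suppose that the row and the column chosen for $e=(x,y)$ form a tied position. Then both entries read a cell belonging to~$e$, and
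\[P_es+P'_es'=P_e\tilde s+P'_e\tilde s'-c_e .\]
Thus, $e$ is satisfied. All edges account for the same number of positions, so at most $\val(\Gamma)\cdot qm$ positions are tied. Now~\eqref{eq:avg} gives $\sum_\Omega AW\le\val(\Gamma)m+m/q+m/q$, which proves~\eqref{eq:overlap}.

Finally, let $\pi$ be a vertex bijection. Joining the row of each vertex~$v$ to the row of~$\pi(v)$ gives a $2$-regular bipartite multigraph on two copies of the rows. It splits into two permutations, and $\agr(\pi,\varphi)$ is the sum of the two corresponding left sides of~\eqref{eq:overlap}. This proves $ii)$.

\medskip
\emph{Random tables are balanced.}
Fill the cells independently and uniformly. We claim that, for every fixed selection and every $\gamma'>0$,
\begin{equation}\label{eq:tail}
\Pr[\text{excess}>\gamma'D^2]\le3\exp(-2\gamma'^2D^2/9).
\end{equation}
The entries $A_{\xi\zeta}$ read pairwise different cells. Draw an arc from $(\xi,\zeta)$ to a different pair $(\xi',\zeta')$ if $B_{\xi\zeta}$ reads the cell of $A_{\xi'\zeta'}$. All out-degrees are at most one, so the pairs can be split into three independent sets. Fix one of these sets and condition on all cells not read by its $A$-entries. This determines its weights $W_{\xi\zeta}$, while its $A$-entries remain independent with mean~$1/q$. By Hoeffding's inequality, the set contributes more than $\gamma'D^2/3$ with probability at most $\exp(-2\gamma'^2D^2/9)$. This proves~\eqref{eq:tail}.

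There are at most $|E|(nT+1)^{4D}$ selections. Let $D$ be a sufficiently large constant times $\log(|X||Y|M^{r+r'})$. Then a union bound with $\gamma'=\gamma$ shows that $R$ is balanced with probability at least~$0.99$.

\medskip
\emph{Derandomization for bounded games.}
Let $g^*$ bound all degrees of~$\Gamma$. Set $\theta\coloneqq\gamma/(4g^*)$ and $\gamma'\coloneqq\gamma\theta^2/2$. Call a selection \emph{pure} if all~$j_\xi$ have the same question, all~$v_\zeta$ have the same question, and these two questions are adjacent. We claim that $R$ is balanced if every pure selection has excess at most $\gamma'D^2$.

Given any selection, partition~$S$ by the question of~$j_\xi$ and $S'$ by the question of~$v_\zeta$. The excess is the sum of the excesses of the products of two parts. If the two questions are not adjacent, then all weights in the product are zero. The remaining products in which some part has fewer than $\theta D$ elements cover at most $2g^*\theta D^2=\gamma D^2/2$ pairs, and each pair contributes at most one. There are at most $\theta^{-2}$ other products. They are pure, so they contribute at most $\gamma D^2/2$. This proves the claim.

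Since $M$, $r$, and $r'$ are constant, there are only $|E|^2\cdot2^{\bigO(D\log D)}$ pure selections. Let $D$ be a sufficiently large constant times $\sqrt{\log(|E|+1)}$. Then their number is polynomial in~$|E|$. By~\eqref{eq:tail}, the expected number of those with excess above $\gamma'D^2$ is less than one. Each selection depends on at most $2D^2$ cells, so its conditional probabilities can be computed by trying $q^{2D^2}=|E|^{\bigO(1)}$ fillings. The method of conditional expectations thus finds a balanced table in polynomial time.
\end{proof}

\subsection{The Threshold and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $Q\coloneqq2w+1$. Choose a rational $\mu\in(\alpha,1]$ with $\mu/Q<\beta$. Then choose $\eps$ small and $q$ large enough that
\[
\mu(1-\eps)-1/q\ge\alpha
\qquad\text{and}\qquad
\mu(1/Q+\eps)+2/q\le\beta .
\]
Take a game from Lemma~\ref{lem:onesymbol}. Form a disjoint union of constantly many copies of it, and in a fraction $1-\mu$ of the copies replace every constraint by $0=1$. This multiplies the value by~$\mu$. Now apply the deterministic version of Lemma~\ref{lem:main}. Since $r=1$ and $\lfloor Q/2\rfloor=w$, yes-instances give $(\alpha,w)$-close pairs. No-instances give pairs with $\simi\le\beta$.
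\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Apply Lemmas~\ref{lem:onesymbol} and~\ref{lem:main} with $Q$ and~$q$ large and with a small error in the former. Yes-instances then give $(1-\eps,w)$-close pairs for a constant~$w$. No-instances give pairs with $\agr(\pi,\varphi)\le\eps^2m$ for all~$\pi$ and all maps~$\varphi$. Replace every layer by $k=\bigO(\sqrt{\log n})$ layers with one edge each, listing its edges in the order provided by Lemma~\ref{lem:main}.

In a yes-instance, the matched time-edges keep their order, both across layers and within layers. Each of them moves by less than $(w+1)k$ positions. So the new pair is $(1-\eps,(w+1)k)$-close.

For a no-instance, fix~$\pi$ and a non-decreasing map~$\psi$ on the new layers. For an original layer~$G_i$, let
\[
o_i\coloneqq\max_j\,\bigl|\{v: v\text{ is active in }G_i\text{ and }\pi(v)\text{ is active in }H_j\}\bigr| .
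\]
The bound on the agreement holds for all maps, so $\sum_io_i\le\eps^2m$. Let $n_i$ be the number of original layers of~$\Hh$ into which $\psi$ sends the $k$ new layers of~$G_i$. Since $\psi$ is monotone, $\sum_in_i\le2T$. Each of the $2k$ active vertices of~$G_i$ is active in exactly one of these $k$ new layers. So they contribute at most $\min\{2k,n_io_i\}\le\sqrt{2kn_io_i}$ to the agreement. By the Cauchy--Schwarz inequality,
\[
\agr(\pi,\psi)\le\sqrt{2k\cdot2T\cdot\eps^2m}=2\eps m .\qedhere
\]
\end{proof}

Theorem~\ref{thm:stream} does not refer to any particular proximity measure, so it applies to all of them.

\begin{corollary}\label{cor:nomeasure}
Let $\eps\in(0,1/2)$. Unless $\PP=\NP$, there is no polynomial-time computable function~$\Delta$ with a rational threshold~$c$ such that $\Delta\le c$ on all $(1-\eps)$-close pairs and $\Delta>c$ on all pairs with $\simi\le\eps$. Moreover, it is \NP-hard to distinguish uniform pairs with $\dtgw\le\eps m$ from those with $\dtgw\ge(4-\eps)m$, although $\dtgw\le4m$ always holds.
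\end{corollary}

The second statement follows from Observation~\ref{obs:basic}, using Theorem~\ref{thm:stream} with $\eps/12$. Next, read the edges of the matchings in Theorem~\ref{thm:stream} as letters. A renaming of letters induces a vertex bijection, so Observation~\ref{obs:basic}~$i)$ gives the following for the problem studied in~\cite{KKL}.

\begin{corollary}\label{cor:strings}
For every $\eps\in(0,1/2)$, it is \NP-hard to decide whether two strings of length~$m$ over an unbounded alphabet have a common subsequence of length at least $(1-\eps)m$ after some bijective renaming of letters, or have none longer than $\eps m$ after any such renaming. In particular, edit distance up to renaming has no polynomial-time constant-factor approximation unless $\PP=\NP$.
\end{corollary}

Froese et al.~\cite{FJNR} consider warping paths of length at most $\max(T,U)+\lambda$. They conjecture \NP-hardness for $\lambda=0$ and ask whether the problem is in \XP{} with respect to~$\lambda$.

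\begin{corollary}\label{cor:shortest}
Computing the dtgw-distance with degree signatures is \NP-hard when warping paths must have length $\max(T,U)$. Hence, the problem is not in \XP{} with respect to~$\lambda$ unless $\PP=\NP$.
\end{corollary}

\begin{proof}
Take a pair from Theorem~\ref{thm:stream} with $\eps=1/4$ and $T\ge3$, and repeat every layer of~$\Gg$ exactly $T$ times. The shortest warping paths are then the non-decreasing surjections $[T^2]\to[T]$. Restricting such a map to the $j$\textsuperscript{th} copies of all layers gives a non-decreasing map on~$[T]$, for each $j\in[T]$. So if $\simi\le1/4$, then by~\eqref{eq:cost} every shortest path costs at least $3mT$.

If $\simi\ge3/4$, take an optimal $(\pi,\varphi)$ and map all copies of layer~$i$ to~$\varphi(i)$. This costs at most $mT$. At most $T-1$ values are missed. We insert them in order by overwriting positions at the starts of the runs of copies and at the end of the last run. Every run keeps at least one position, so the result is a non-decreasing surjection. Its cost is at most $mT+4kT=mT+4m<3mT$.
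\end{proof}

\subsection{Running Time Lower Bounds}

The hard pairs so far have vanishing density. For denser pairs we merge many questions into one, which makes the instance larger and yields the following trade-off. Recall that $\tau=\delta^{-1}\log n\log(w+2)$.

\begin{theorem}\label{thm:eth}
Assume the rETH. The following holds even for uniform pairs whose underlying graphs are matchings.
\begin{compactenum}[i)]
\item There are $\eps,C>0$ such that no randomized algorithm, given a pair and~$w$, finds a vertex mapping and a warping path of cost at most $\dtgw_w+\eps m$ in time $2^{\tau/(\log\tau)^C}(nT)^{\bigO(1)}$. For all fixed rationals $a_1,a_2\in[0,1)$ with $a_1+a_2\le1$, this remains true on instances with $\log(w+2)=\tau^{a_1+o(1)}$ and $\log n=\tau^{a_2+o(1)}$.
\item For every $\eps\in(0,1/2)$ there are $\delta_0,C>0$ such that $(1-\eps)$-close pairs cannot be distinguished from pairs with $\simi\le\eps$ in time $(nT)^{\log(nT)/(\log\log(nT))^C}$, even if the density is at least~$\delta_0$.
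\end{compactenum}
\end{theorem}

\begin{proof}
Let $\Gamma_0$ be the game from Lemma~\ref{lem:base} for a system of $N$ equations over~$\Z_2$. Let $h_1,h_2$ be positive integers with $h_1h_2\le N/(36d^2)$. Add isolated questions so that both sides have $n_0$ questions, where $h_1h_2$ divides~$n_0$ and $3N\le n_0\le4dN$.

Partition $X$ into groups of size~$h_1$ and $Y$ into groups of size~$h_2$, independently and uniformly at random. Call an edge \emph{crowded} if another edge joins the same two groups. Two edges are either disjoint or share one endpoint, and $|E|\le dn_0$. So the expected number of crowded edges is at most
\[
dn_0\Bigl(\frac{dn_0\,h_1h_2}{n_0^2}+\frac{dh_1}{n_0}+\frac{dh_2}{n_0}\Bigr)\le3d^2h_1h_2\le\frac N{12}.
\]
After constantly many trials we find, with probability at least $0.99$, partitions with at most $N/6$ crowded edges. Delete these edges.

The game~$\Gamma_2$ has the groups as its questions. An answer for a group consists of answers for all its members, and every remaining edge keeps its constraint. We add edges with the trivial constraint $0=0$ until every group in~$X$ has degree exactly $dh_1$. This is possible because $dh_1\le n_0/h_2$. So $\Gamma_2$ is regular with $dn_0$ edges, $r=h_1$, and $r'=2h_2$. If the system is $\eta$-good, then $\val(\Gamma_2^t)\ge1-t\eta$.

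Suppose that the system is bad. Let $\Gamma_1$ be the game on the original questions with the remaining edges and, for each trivial edge of~$\Gamma_2$, a trivial edge between two new questions placed in the corresponding groups. Its answers have constant size, and $\val(\Gamma_1)\le1-N/(6dn_0)\le1-1/(24d^2)$. The edges of $\Gamma_1$ and~$\Gamma_2$ are in bijection, and every question of~$\Gamma_1$ determines its group. So a strategy for~$\Gamma_2^t$ yields an equally good strategy for~$\Gamma_1^t$. By Raz's theorem, $\val(\Gamma_2^t)\le(1-c)^t$ for an absolute constant $c>0$.

For constants $t$ and~$q$, apply Lemma~\ref{lem:main} to~$\Gamma_2^t$ and let $w\coloneqq M^{th_1}$. As $M$ and~$D$ are polynomial in~$N$, the resulting pair satisfies
\[
\delta=\frac1{2q}\Bigl(\frac{dh_1h_2}{n_0}\Bigr)^t,\qquad
h_1\le\log_2w\le\log_2T=\bigO(h_1\log N),\qquad
h_2\le\log_2n=\bigO(h_2\log N).
\]

$i)$ Take $t=1$, $\eta=c/100$, $q=\lceil100/c\rceil$, and $\eps=c$. By Observation~\ref{obs:basic}, good systems give $\dtgw_w\le0.24\,cm$ and bad systems give $\dtgw\ge3.92\,cm$. So additive error $\eps m$ distinguishes them. Let $h_j\coloneqq\max\{1,\lfloor N^{a_j}/(6d)\rfloor\}$, which is admissible for large~$N$. Then $\tau$ lies between $\Omega(N)$ and $\bigO(N\log^2N)$, and $w$ and~$n$ are as claimed. Also, $\log(nT)\le N^{1-\Omega(1)}$. The assumed algorithm would thus decide the system in time $2^{\bigO(N/(\log N)^{C-2})}$. Since $N\le\nu(\log\nu)^{C_0}$, this contradicts the rETH for $C>C_0+2$.

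$ii)$ Choose $t$ and~$q$ such that $(1-c)^t+2/q\le\eps$, and then $\eta\le1/6$ such that $t\eta+1/q\le\eps$. Let $h_1=h_2=\lfloor\sqrt N/(6d)\rfloor$. Then $\delta$ is bounded below by a positive constant, and $\log(nT)$ lies between $\Omega(\sqrt N)$ and $\bigO(\sqrt N\log N)$. The assumed running time is again $2^{\bigO(N/(\log N)^{C-2})}$.
\end{proof}

\section{Algorithms}\label{sec:alg}

We now show that two simple algorithms match these lower bounds.

\subsection{Constant Offsets}

\begin{theorem}\label{thm:offset}
Given an $(\alpha,w)$-close pair, one can find in polynomial time a bijection~$\pi$ and a non-decreasing map~$\varphi$ with $\agr(\pi,\varphi)\ge2m\cdot\alpha/(2w+1)$. Hence, $\RTGW(w,\alpha,\beta)$ is polynomial-time solvable if $\beta<\alpha/(2w+1)$.
\end{theorem}

\begin{proof}
For $j\in\{-w,\dots,w\}$, let $\varphi_j(i)\coloneqq\min\{T,\max\{1,i+j\}\}$. Maximizing $\agr(\pi,\varphi_j)$ over~$\pi$ is an assignment problem. We solve it for every~$j$ and return the best result. Among the at least $\alpha m$ time-edges that witness closeness, at least $\alpha m/(2w+1)$ are moved by the same offset~$j$. Each of them contributes two to the agreement of~$\varphi_j$ with the witnessing bijection.
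\end{proof}

\subsection{An Approximation Scheme}

Here the signatures and the metric are arbitrary, and the lifetimes and numbers of vertices may differ. Let $n\ge2$ be the larger number of vertices. Taking $w=\max(T,U)$ gives the unrestricted dtgw-distance.

\begin{theorem}\label{thm:scheme}
Suppose that all costs $c_{ij}(u,v)$, including deletion costs, lie in $[0,1]$. Let $\eps,\delta\in(0,1]$ and $w\ge|T-U|$. A randomized algorithm finds, with probability at least $2/3$, a vertex mapping and a warping path in the band of width~$w$ of cost at most
\[
(1+\eps)\dtgw_w(\Gg,\Hh)+\eps\delta n(T+U)
\]
in time $(w+2)^{\bigO(\eps^{-2}\delta^{-1}\log n)}\cdot(n(T+U))^{\bigO(1)}$.
\end{theorem}

\begin{proof}
Let $L\coloneqq T+U$, $\gamma\coloneqq\eps/3$, and $\kappa\coloneqq\lceil3\gamma^{-2}\delta^{-1}\ln(6n^2)\rceil$. A warping path contains at most one pair $(i,j)$ on each antidiagonal $i+j=l$, and the band contains at most $w+1$ pairs on it.

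Sample $l_1,\dots,l_\kappa\in[L]$ independently and uniformly. For each sample, guess a pair on its antidiagonal inside the band, or guess that there is none. This gives at most $(w+2)^\kappa$ combinations. For each of them, let $\hat\sigma(u,v)$ be $L/\kappa$ times the sum of $c_{ij}(u,v)$ over the guessed pairs. Compute a bijection~$\pi$ minimizing $\hat\sigma(\pi)\coloneqq\sum_u\hat\sigma(u,\pi(u))$, and then an optimal warping path in the band for~$\pi$ by dynamic programming. Return the best solution found. Further alternation steps as in~\cite{FJNR} can only lower its cost.

Fix an optimal solution $(\pi^*,p^*)$ and let $\sigma(u,v)\coloneqq\sum_{(i,j)\in p^*}c_{ij}(u,v)$. Consider the combination that agrees with~$p^*$. For it, $\hat\sigma(u,v)/L$ is an average of $\kappa$ independent variables in $[0,1]$ with mean $\sigma(u,v)/L$. By Bernstein's inequality,
\[
\Pr\bigl[\,|\hat\sigma(u,v)-\sigma(u,v)|>\gamma(\sigma(u,v)+\delta L)\,\bigr]\le2\exp(-\gamma^2\kappa\delta/3)\le\frac1{3n^2}.
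\]
So with probability at least $2/3$, no pair $(u,v)$ deviates this much. In that case,
\[
(1-\gamma)\sigma(\pi)-\gamma\delta nL\le\hat\sigma(\pi)\le\hat\sigma(\pi^*)\le(1+\gamma)\dtgw_w(\Gg,\Hh)+\gamma\delta nL .
\]
Since $2\gamma/(1-\gamma)\le\eps$, the cost $\sigma(\pi)$ of $(\pi,p^*)$ satisfies the claimed bound. The path computed for~$\pi$ is at least as good as~$p^*$.
\end{proof}

For a pair with degree signatures, the diagonal path shows that $\dtgw_w\le4m$. If all degrees are at most a constant~$K$, we divide the costs and the density by~$K$ and apply Theorem~\ref{thm:scheme} with $\eps/6$. This gives the following counterpart of Theorem~\ref{thm:eth}.

\begin{corollary}
For pairs whose layers have bounded degree, a solution of cost at most $\dtgw_w+\eps m$ can be found with probability at least $2/3$ in time $2^{\bigO(\tau/\eps^2)}(nT)^{\bigO(1)}$. For fixed~$\eps$ and constant density, this is quasi-polynomial, and it is polynomial if $w$ is constant as well.
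\end{corollary}

\section{Conclusion}\label{sec:concl}

Noise and time warping are each easy to handle alone. Together they make it \NP-hard to tell almost identical temporal graphs from unrelated ones, whichever proximity measure is used. For constant clock error, no polynomial-time algorithm has a better guarantee than trying all constant offsets, unless $\PP=\NP$. For the dtgw-distance with bounded degrees, the time needed for a small additive error is governed by the density and the width of the band.

These are worst-case statements, and they do not conflict with the good experimental results in~\cite{FJNR}. Our hard instances have many stretches in which a shift in time can be undone by renaming vertices. It would be useful to identify a testable condition that excludes such symmetries, holds for real contact networks, and permits a robust polynomial-time comparison.

Three more specific questions remain. We have not settled the boundary case $\beta=\alpha/(2w+1)$. We do not know the threshold for constant~$w$ when every layer has a single edge. Finally, our lower bounds do not address the dependence on~$\eps$ in Theorem~\ref{thm:scheme}.

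\end{document}
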